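# The Price of an Unknown Density in Black-box Estimation of Self-similar Distribution Tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much of the efficiency of black-box Importance Sampling (IS) survives when the input density cannot be evaluated. The self-structuring sampler of Deo and Murthy estimates a tail probability $p$ from $p^{-o(1)}$ ordinary samples, using an oracle for the density. Under their assumptions, removing the oracle raises the cost to nearly $1/p$. For exactly self-similar models, we show that the minimax number of samples needed for a fixed relative error is
$$\exp\Big(2\sqrt{h(\ell-h)}+O(\sqrt{\ell})\Big),\qquad \ell=\log(1/p),\quad 0\le h\le \ell/2.$$
Here $h$ measures the gap between $p$ and its large deviations approximation. With the oracle, $e^h\ell^{O(1)}$ samples suffice. The lower bound holds even when the loss is known. The matching upper bound uses only crude Monte Carlo output, and needs $p^{-o(1)}$ samples for every fixed model in the class. This last conclusion extends to unknown tail exponents and to log-densities with lower-order terms.

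## 1. Introduction

Risk and reliability studies often require the probability $p_u=P(L(X)\ge u)$ that a loss $L$, driven by a random vector $X\in\mathbb R^d$, exceeds a high threshold. Counting exceedances takes on the order of $1/p_u$ samples. Deo and Murthy (2021) reduce this to $p_u^{-o(1)}$ for a broad nonparametric family of models. Their starting point is self-similarity: after rescaling, exceedances of a high level concentrate in the same regions as exceedances of a much lower level. Their sampler therefore stretches ordinary samples of $X$, in a way that does not depend on the model.

Each stretched sample must then be weighted by a likelihood ratio. This requires the density of $X$ at points far beyond those observed. If $X$ comes from a data set or a sealed scenario generator, such values are unavailable. We ask whether the density oracle can be dispensed with, and at what cost. The answer measures how much the less rare samples of a self-similar model reveal about the rare ones.

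### 1.1. Existing approaches to tail extrapolation and their limitations

In the tail large deviations framework adopted by Deo and Murthy, de Valk (2016) estimates probabilities of order $n^{-A}$, $A>1$, from $n$ samples. His guarantee is $\log\hat p/\log p\to1$, which allows $\hat p/p$ to diverge. The generative method of Gupta and Deo (2026) also extrapolates by self-similarity. Its tail approximation has vanishing relative error for regularly varying inputs, and vanishing log-relative error for the Weibull-type inputs studied here.

Relative accuracy is available under other kinds of assumptions. Ahn et al. (2025) obtain sample sizes of order $\log^2(1/p)$ for parametric families, and Drees and de Haan (2015) work with a sufficiently accurate extreme value approximation. In simulation, Bucher (2009), Naess et al. (2009) and Bai et al. (2022) fit a few tail parameters at less rare levels. In our models the tail of $L(X)$ depends on an arbitrary unknown measure, and no expansion with finitely many parameters is assumed.

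Two works are closest in technique. Brown and Grabovsky (2024) find the sharp power law for extrapolating a completely monotone function that is known to a given precision on a fixed interval. Polyanskiy and Wu (2021), following Donoho and Liu (1991), show that two-point bounds govern the estimation of linear functionals of mixtures, and evaluate them by complex analysis. We borrow this general strategy. The extremal problem here is different: the precision of the data varies along the tail, and the error is measured relative to a probability far below $1/n$.

### 1.2. Main contributions

**1) A sharp lower bound for estimation without the density:** For exactly self-similar models, the logarithm of the minimax sample size is, up to $O(\sqrt\ell)$,
$$\Psi(\ell,h):=\begin{cases}2\sqrt{h(\ell-h)},&0\le h\le \ell/2,\\ \ell,&h>\ell/2\end{cases}\tag{1}$$
(Theorem 4.1). The lower bound covers every way of transforming, resampling or learning from the samples, with unlimited access to $L$. In particular, there are classes on which IS has cost polylogarithmic in $1/p$, while every density-free method needs more samples than any power of $\log(1/p)$.

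**2) Logarithmic efficiency from crude Monte Carlo output:** The bound is attained by a procedure that sees only $L(X_1),\dots,L(X_n)$ (Algorithm 1). For every fixed self-similar model and every $A$, it estimates probabilities as small as $n^{-A}$ to any prescribed relative error once $n$ is large (Corollary 4.1). No smoothness or convexity is required.

**3) A model-agnostic extension:** A single estimator, given no exponents, remains logarithmically efficient when the log-density has lower-order terms (Theorem 5.1). This covers normal inputs with unknown mean and covariance.

Section 2 sets up the problem and Section 3 describes the procedure. Sections 4 and 5 state the main results. All proofs are in Appendix A.

## 2. The estimation problem and the role of the density oracle

### 2.1. Estimation from samples alone

Let $f$ be the density of $X$ and write $S(v)=P(L(X)\ge v)$ for $v>0$, so that $p_u=S(u)$. Fix $\varepsilon\in(0,1)$ and $\delta\in(0,1/2)$.

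A *sample-only estimator* is a possibly randomized function $\hat p$ of independent samples $X_1,\dots,X_n$ from $f$. It may depend on $L$ and $u$ in any way, but has no other access to $f$. It *succeeds* if $|\hat p-p_u|\le\varepsilon p_u$. We call it *logarithmically efficient* if $n=p_u^{-o(1)}$ samples give success with probability at least $1-\delta$ as $u\to\infty$. This is the sample size guarantee implied by the usual second moment criterion for IS.

We first record an elementary observation: asymptotic self-similarity is not enough.

**Proposition 2.1.** *Let $d=1$, $L(x)=x$ and $\theta\in(0,1)$. Consider any sample-only estimators $\hat p_u$ that use at most $e^{(1-\theta)u}$ samples. There is a density on $(0,\infty)$ for which $-\log p_u$ is convex, $-\log p_u\sim u$, and*
$$\liminf_{u\to\infty}P(\hat p_u\text{ succeeds})\le 1/2.$$

These densities satisfy all the hypotheses of the efficiency theorem of Deo and Murthy (2021, Theorem 5.1). At that level of generality, the whole improvement in the exponent depends on the oracle. We therefore turn to the most favourable case, in which self-similarity is exact.

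### 2.2. Exactly self-similar models

A function $g$ is homogeneous of degree $b$ if $g(sx)=s^bg(x)$ for all $s>0$.

**Assumption 2.1.** There are constants $k,\alpha,\rho>0$ such that, with $\beta=\alpha/\rho$:

- a) $f=we^{-\psi}$, where $w\ge0$ and $\psi>0$ are Borel functions on $\mathbb R^d\setminus\{0\}$, homogeneous of degrees $k\alpha-d$ and $\alpha$ respectively;
- b) $L$ is Borel and homogeneous of degree $\rho$, and the random variable $\psi(X)/(L(X)^+)^\beta\in(0,\infty]$ has essential infimum $\lambda_0\in(0,\infty)$.

**Example 2.1.** Part a) holds for nondegenerate centred normal vectors, for vectors of independent Weibull or generalized gamma variables with a common exponent $\alpha$, and for their invertible linear images. For these inputs, part b) holds whenever $L$ is homogeneous, bounded on the unit sphere, and positive with positive probability. Examples include longest and shortest paths, bounded linear or integer programs with cost vector $X$, quadratic forms, and ReLU networks without biases. Both benchmarks in Section 7.3 of Deo and Murthy (2021) are of this kind. $\Box$

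Let $\mu$ be the law of the variable in part b). Let $Q(s)=\Gamma(k)^{-1}\int_s^\infty t^{k-1}e^{-t}\,dt$ be the gamma tail, with $Q(\infty)=0$. Define the *gap* at level $u$ by
$$h(u):=\log\frac{Q(a)}{p_u},\qquad a:=\lambda_0u^\beta.\tag{2}$$

**Lemma 2.1.** *Under Assumption 2.1,*
$$S(v)=S_\mu(v):=\int Q(\lambda v^\beta)\,\mu(d\lambda).\tag{3}$$
*Moreover $h(u)\ge0$, and as $u\to\infty$ we have $h(u)=o(a)$ and $\log(1/p_u)\sim a$. If $L$ is Lipschitz and $X$ is centred normal or has independent exponential components, then $h(u)\le(d-1)\log a+O(1)$.*

Thus $Q(a)$ is what $p_u$ would be if every direction were as dangerous as the worst one. Up to $O(\log a)$, the gap is the remainder in the large deviations approximation $\log(1/p_u)\approx a$.

Fix $d,k,\alpha,\rho$. For $\ell\ge1$ and $h\ge0$, let $\mathcal M(\ell,h)$ be the class of triples $(f,L,u)$ that satisfy Assumption 2.1 with these constants and have
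$$p_u\ge e^{-\ell},\qquad h(u)\le h.$$
With the oracle, the gap controls the cost of IS. We state this for a plain dilation, the limiting form of the transformations of Deo and Murthy when the tail exponents agree.

**Proposition 2.2.** *Let $Z=\ell^{1/\alpha}X$. On $\mathcal M(\ell,h)$, the estimator*
$$\ell^{d/\alpha}\,\frac{f(Z)}{f(X)}\,\mathbf 1\{L(Z)\ge u\}$$
*is unbiased and has second moment at most $C\ell^{k+1}e^{h}p_u^2$, where $C$ depends only on $k$.*

## 3. The proposed extrapolation procedure

Algorithm 1 fits a tail of the form (3). Among the fits that the data cannot rule out, it selects one with the fastest exponential rate of decay. It needs $k$ and $\beta$, but not $\lambda_0$, $\ell$ or $h$.

> **Algorithm 1: Lightest compatible extrapolation of $P(L(X)\ge u)$**
>
> **Input:** The losses $L(X_1),\dots,L(X_n)$, the threshold $u$, and $k,\beta,\delta$.
>
> **1. Form a confidence band:** Set
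> $$\hat S_n(v)=\frac1n\sum_{i=1}^n\mathbf 1\{L(X_i)\ge v\},\qquad \eta=\sqrt{\frac{\log(2n/\delta)}{n}}.$$
> Call a probability measure $\mu'$ on $[0,\infty]$ *compatible* if $\sup_{v>0}|S_{\mu'}(v)^{1/2}-\hat S_n(v)^{1/2}|\le\eta$.
>
> **2. Select the lightest fits:** Retain the compatible measures whose support has the largest left endpoint.
>
> **3. Return the estimate:** Output the smallest value of $S_{\mu'}(u)$ among the retained measures, or $0$ if no measure is compatible.

Compatibility is a system of linear inequalities in $\mu'$, and the extrema are attained by weak compactness. The band is of the type introduced by Berk and Jones (1979). Taking an extreme member of a confidence set is an idea used by Donoho (1988).

**Lemma 3.1.** *For any law of $L(X)$, we have $\sup_{v>0}|S(v)^{1/2}-\hat S_n(v)^{1/2}|\le\eta$ with probability at least $1-\delta$.*

## 4. The minimax sample size and optimality of Algorithm 1

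Let $n^*(\ell,h)$ be the least $n\ge1$ for which some sample-only estimator succeeds with probability at least $1-\delta$ on every member of $\mathcal M(\ell,h)$.

**Theorem 4.1 (Minimax sample size).** *Let $d\ge2$. There is a constant $C=C(k,\varepsilon,\delta)$ such that, for all $\ell\ge1$ and $h\ge0$,*
$$\big|\log n^*(\ell,h)-\Psi(\ell,h)\big|\le C\sqrt\ell.$$
*More precisely:*

- *a) Algorithm 1 succeeds with probability at least $1-\delta$ throughout $\mathcal M(\ell,h)$ whenever $\log n\ge\Psi(\ell,h)+C\sqrt\ell$.*
- *b) Every sample-only estimator with this guarantee has $\log n\ge\Psi(\ell,h)-C\sqrt\ell$. This holds even on the subclass where $L(x)=\|x\|_2^\rho$, $u=1$, and $w,\psi$ are continuous and positive on $\mathbb R^d\setminus\{0\}$.*

Table 1 compares Theorem 4.1 with Proposition 2.2. Extrapolation improves on the exponent of naive sample averaging exactly when $h/\ell$ stays below $1/2$.

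**Table 1.** Sample sizes on $\mathcal M(\ell,h)$ as $p=e^{-\ell}\to0$.

| Gap $h$ | Sufficient with the oracle | Necessary and sufficient without it |
|---|---|---|
| $c\log\ell$ | $\ell^{O(1)}$ | $\exp\big((2+o(1))\sqrt{c\,\ell\log\ell}\big)$ |
| $0.1\,\ell$ | $p^{-0.1+o(1)}$ | $p^{-0.6+o(1)}$ |
| $0.2\,\ell$ | $p^{-0.2+o(1)}$ | $p^{-0.8+o(1)}$ |
| $0.5\,\ell$ | $p^{-0.5+o(1)}$ | $p^{-1+o(1)}$ |

Since $\Psi(\ell,h)\le2\sqrt{h\ell}$, Lemma 2.1 and part a) give the following.

**Corollary 4.1 (Logarithmic efficiency).** *Algorithm 1 is logarithmically efficient for every fixed $(f,L)$ satisfying Assumption 2.1. If $L$ is Lipschitz and $X$ is centred normal or has independent exponential components, it suffices to take*
$$\log n=2\sqrt{(d-1)\,\ell\log\ell}+O(\sqrt\ell),\qquad \ell=\log(1/p_u).$$

With so few samples, the chance of observing even one exceedance of $u$ tends to zero.

The two halves of Theorem 4.1 rest on the fact that (3) is essentially a Laplace transform. For the upper bound, two compatible tails differ by an analytic function that is small on the observed range. Positivity of the mixing measures bounds this function on a vertical strip, and an explicit harmonic majorant carries the smallness out to $u$. For the lower bound, we let a set of directions of probability about $e^{-h}$ carry most of the rare event. We then arrange the remaining directions so that they cancel its effect on the observed range.

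**Remark 4.1.** The densities in part b) vary rapidly with the direction of $x$. This is in keeping with Deo and Murthy's framework, which imposes no modulus of continuity on the rate function. If such a modulus is known and the vectors $X_i$ are observed, smaller sample sizes may be possible. Also, the constant $C$ has not been optimized, so we make no claim of practical savings at moderate rarity.

## 5. Log-efficiency with unknown exponents and lower-order terms

We now drop the knowledge of $k$ and $\beta$, and relax exact self-similarity.

**Assumption 5.1.** The density is $f\propto f_0\exp(-\sum_j\psi_j)$, where $f_0=we^{-\psi}$ and $L$ satisfy Assumption 2.1. The sum is finite. Each $\psi_j$ is Borel and homogeneous of degree $\gamma_j\alpha$, with $0<\gamma_j\le\gamma<1$, and $\psi_j/\psi^{\gamma_j}$ is bounded.

The estimator uses only a complex-variable form of the tail asymptotic.

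**Definition 5.1.** Let $a,H\ge1$. A continuous nonincreasing function $S':(0,\infty)\to[0,1]$ is *$(a,H)$-regular at $u$* if, for some $\beta'>0$, the function $G(t)=S'(u(t/a)^{1/\beta'})$ satisfies the following:

- (i) $G(t)\ge e^{-t-H}$ for $0<t\le a$;
- (ii) $G$ extends analytically from $(H,20a)$ to $\{\operatorname{Re}z>H,\ |z|<20a\}$, and $|G(z)|\le e^{H-\operatorname{Re}z}$ there.

Regularity is preserved when $H$ is increased. Let $N=\log(1/\eta)$, and let $C_*$ be the absolute constant in Lemma A.4. Call $S'$ *admissible* if it is $(a,H)$-regular at $u$ for some $a,H$ with
$$H\ge\log(3/\varepsilon),\qquad C_*\sqrt{H(a+H)}\le N.\tag{4}$$
Admissible functions extend continuously to $[0,\infty]$, so we may fix a sequence of them that is dense among them in the uniform norm. The *model-agnostic estimator* returns $S'(u)$ for the first member of this sequence with $\sup_v|S'(v)-\hat S_n(v)|\le3\eta$, and returns $0$ if there is none. It depends only on the observed losses and on $u,\varepsilon,\delta$.

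**Theorem 5.1 (Model-agnostic logarithmic efficiency).** *Suppose that Assumption 5.1 holds. Let $h_0(u)$ be the gap of $(f_0,L,u)$ and let $\ell=\log(1/p_u)$. There is a constant $C$, depending on the model and on $\varepsilon,\delta$, such that for all large $u$ the model-agnostic estimator succeeds with probability at least $1-\delta$ whenever*
$$\log n\ge C\sqrt{\ell\,\big(h_0(u)+\ell^\gamma\big)}.$$
*The right side is $o(\ell)$, so the estimator is logarithmically efficient. If $f=f_0$, then $\ell^\gamma$ may be replaced by $\log\ell$.*

For a nondegenerate normal vector with any mean, we have $\gamma=1/2$. If $L$ is also Lipschitz, $\exp(O(\ell^{3/4}))$ samples therefore suffice. When $f=f_0$ and the gap is at least $\log\ell$, the exponent has the order $\sqrt{h\ell}$ found in Theorem 4.1. Theorem 5.1 concerns sample size only. We do not claim that the estimator is efficiently computable, or that the term $\ell^\gamma$ is sharp.

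## Appendix A. Proofs of main results

Unless stated otherwise, $C$ denotes a constant that depends only on $k$ and may change from line to line. The symbol $\asymp$ denotes equality up to such factors.

For $\operatorname{Re}z\ge1$, the analytic extension of the gamma tail is
$$Q(z)=\frac{z^{k-1}e^{-z}}{\Gamma(k)}\int_0^\infty(1+t/z)^{k-1}e^{-t}\,dt.$$
Since $1\le|1+t/z|\le1+t$, it follows that
$$|Q(z)|\le C|z|^{k-1}e^{-\operatorname{Re}z}\quad(\operatorname{Re}z\ge1),\qquad Q(s)\asymp s^{k-1}e^{-s}\quad(s\ge1).\tag{5}$$

We use the extended maximum principle in the following form (Ransford, 1995, Theorem 3.6.9). Let a function be subharmonic and bounded above on a simply connected proper subdomain of $\mathbb C$. If its upper limit is at most $0$ at all but finitely many boundary points, counting $\infty$, then it is at most $0$ throughout the domain.

Powers, $\arccos$ and $\arcsin$ are principal branches. The function $\arctan$ maps the right half-plane conformally onto the strip $\Sigma=\{0<\operatorname{Re}z<\pi/2\}$. Its real part tends to $0$ at the points $it$ with $|t|<1$. It tends to $\pi/2$ at the points $it$ with $|t|>1$, and at $\infty$.

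### A.1. Proofs of the results in Sections 2 and 3

**Proof of Proposition 2.1.** Let $u_j=4^j$ and $v_j=(1-\theta/2)u_j$. Given bits $\omega_2,\omega_3,\ldots\in\{0,1\}$, let the hazard rate be $1/2$ on $(0,u_1)$. For $j\ge2$, let it be
$$1-\frac1j\ \text{ on }[u_{j-1},v_j),\qquad 1-\frac1{j+\omega_j}\ \text{ on }[v_j,u_j).$$
The hazard rate increases to $1$. Hence $-\log p_u$ is convex and asymptotic to $u$, uniformly in $\omega$.

Flipping $\omega_j$ changes $\log p_{u_j}$ by $\theta u_j/(2j(j+1))\to\infty$. For large $j$, no estimate can therefore succeed at $u_j$ for both values of the bit. The flip leaves the density on $(0,v_j)$ unchanged, so the two laws of the sample are within total variation distance $e^{(1-\theta)u_j}p_{v_j}\to0$.

For independent fair bits, the average success probability at $u_j$ is thus at most $1/2+o(1)$. Fatou's lemma yields a sequence $\omega$ with the stated property. $\Box$

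**Proof of Lemma 2.1.** In polar coordinates $x=r\theta$, the law of $X$ has density $w(\theta)r^{k\alpha-1}e^{-r^\alpha\psi(\theta)}$. Thus $\psi(X)$ has tail $Q$ and is independent of the direction. The ratio $\lambda=\psi/(L^+)^\beta$ depends only on the direction, and $L\ge v$ is equivalent to $\psi\ge\lambda v^\beta$. This proves (3) and $h(u)\ge0$.

For $a\ge1$ and $0<s\le1$, restrict (3) to $[\lambda_0,(1+s)\lambda_0]$ and use (5) to obtain
$$h(u)\le sa-\log\mu[\lambda_0,(1+s)\lambda_0]+C.$$
The measure of this interval is positive for every $s$. Hence $h(u)=o(a)$, and $\log(1/p_u)\sim a$ follows from (2) and (5).

In the two special cases, the direction has a density bounded below on the sphere, or on its part in the positive orthant. The function $\lambda$ is Lipschitz near a minimizing direction. The measure above is therefore at least a constant times $s^{d-1}$, and we take $s=1/a$. $\Box$

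**Proof of Proposition 2.2.** The density of $Z$ is $\ell^{-k}we^{-\psi/\ell}$. The stated weight is thus the likelihood ratio $\ell^k\exp(-(1-1/\ell)\psi(Z))$, and the estimator is unbiased.

On $\{L(Z)\ge u\}$ we have $\psi(Z)\ge a$ almost surely. Also $a\le C\ell$, since $Q(a)\ge e^{-\ell}$. By (5), the estimator is at most
$$C\ell^ke^{-a}\le C\ell^{k+1}Q(a)\le C\ell^{k+1}e^hp_u.$$
Multiplying this bound by the mean $p_u$ bounds the second moment. $\Box$

**Proof of Lemma 3.1.** By the quantile transform, it suffices to bound $|G_n(t)^{1/2}-t^{1/2}|$, where $G_n$ is the uniform empirical distribution function. Put $t_j^\pm=(\sqrt{j/n}\pm\eta)^2$. A violation at a point where $G_n=j/n$ implies one of the following:

- $t_j^+<1$ and $G_n(t_j^+)\le j/n$;
- $\sqrt{j/n}>\eta$ and $G_n(t_j^-)\ge j/n$.

There are at most $2n$ such events. The Bernoulli divergence satisfies $\mathrm{KL}(s\|t)\ge(\sqrt s-\sqrt t)^2$. By Chernoff's bound, each event has probability at most $e^{-n\eta^2}=\delta/(2n)$. $\Box$

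### A.2. Proof of Theorem 4.1a

**Lemma A.1.** *Let $F$ be analytic with $|F|\le1$ on $\{0<\operatorname{Re}z<B\}$. Let $\sigma>0$ and $\varphi\in(0,\pi/2)$, and suppose that $\log|F(y)|\le\sigma(y-B\sin\varphi)$ for $0<y<B$. Then*
$$\log|F(y)|\le-\sigma(1-\cos\varphi)(B-y),\qquad 0<y<B.$$

*Proof.* By rescaling, take $B=\pi/2$. The cosine maps $\Sigma$ conformally onto the right half-plane with $[1,\infty)$ removed. Hence
$$\zeta(z)=\arccos\frac{\cos z}{\cos\varphi}$$
maps $\Sigma\setminus(0,\varphi]$ conformally onto $\Sigma$. It sends each edge of the strip into the same edge. It sends the slit onto the part of the left edge where $|\tan\zeta|<\sin\varphi$. Therefore
$$U(z)=\operatorname{Re}\big[z-\zeta-\sin\varphi\,\arctan(\sin\varphi\cot\zeta)\big]$$
is bounded and harmonic on the slit strip. Its boundary value is $0$ on both edges, apart from the origin, and $y-(\pi/2)\sin\varphi$ at a point $y$ of the slit. The maximum principle gives $\log|F|\le\sigma U$.

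For real $y\in(\varphi,\pi/2)$ we have
$$\zeta'(y)=\frac{\sin y}{\sqrt{\sin^2y-\sin^2\varphi}},\qquad \sin^2\zeta+\sin^2\varphi\cos^2\zeta=\sin^2y.$$
Consequently
$$U'(y)=1-\zeta'(y)\Big(1-\frac{\sin^2\varphi}{\sin^2y}\Big)=1-\sqrt{1-\frac{\sin^2\varphi}{\sin^2y}}\ \ge\ 1-\cos\varphi.$$
On $(0,\varphi)$ the derivative is $1$. Since $U$ is continuous on $(0,\pi/2]$ and $U(\pi/2)=0$, integration completes the proof. $\Box$

**Lemma A.2 (Stability of extrapolation).** *Let $S_i(s)=\int Q(\lambda s)\,\mu_i(d\lambda)$ for probability measures $\mu_1,\mu_2$ on $[1,\infty]$, and suppose that $|S_1^{1/2}-S_2^{1/2}|\le2\eta$ on $(0,\infty)$. Let $h\ge0$, $c\ge1$, $r=\sqrt{h+c}+\sqrt c$ and $T=a-1\ge r^2$. There is a constant $C_0=C_0(k)$ such that, if*
$$S_1(a)\ge e^{-h}Q(a)\qquad\text{and}\qquad C_0\,\eta\sqrt a\le e^{-r\sqrt T},$$
*then $|S_1(a)-S_2(a)|\le C_0e^{-c}\max_iS_i(a)$.*

*Proof.* **Step 1: Choose the strip.** Set $\theta=\sqrt c/r\le1/2$, $B=T/(1-\theta)$ and $h_1=h+c/\theta$. Since $1-\theta=\sqrt{h+c}/r$ and $h_1=r\sqrt{h+c}$, we have
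$$T<B\le2T,\qquad h_1B=r^2T,\qquad 2h_1=h+r^2<h+B.\tag{6}$$

**Step 2: Bound the difference on the strip.** Define $h'\in[0,h]$ by $\max_iS_i(a)=e^{-h'}Q(a)$. For $y\ge0$, let
$$M(y)=\int_{[1,\infty)}\lambda^{k-1}e^{-(\lambda-1)(1+y)}\,(\mu_1+\mu_2)(d\lambda).$$
By (5), $M(y)\asymp(S_1+S_2)(1+y)/Q(1+y)$. The function $M$ is nonincreasing and log-convex, with $M(0)\le C$ and $M(B)\le M(T)\le Ce^{-h'}$. Hence
$$M(y)\le Ce^{-h'y/B},\qquad 0\le y\le B.\tag{7}$$
On $0<\operatorname{Re}z<B$, consider the analytic function
$$F(z)=C_1^{-1}\,e^{(1+h'/B)z}(1+z)^{1-k}\,(S_1-S_2)(1+z).$$
With $y=\operatorname{Re}z$, (5) gives $|F(z)|\le CC_1^{-1}e^{h'y/B}M(y)$. By (7), we can fix $C_1=C_1(k)$ so that $|F|\le1$.

**Step 3: Use the closeness of the tails.** For real $y\in(0,B)$,
$$|S_1-S_2|(1+y)\le2\eta\,(S_1^{1/2}+S_2^{1/2})(1+y)\le C\eta\,\big(Q(1+y)M(y)\big)^{1/2}.$$
Put $\sigma=(1+h/B)/2$. Using (5), (7), $h'\le h$ and $(1+y)^{(1-k)/2}\le\sqrt{2a}$, we get
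$$|F(y)|\le C\eta\sqrt a\,e^{\sigma y}\le e^{\sigma y-r\sqrt T},$$
provided $C_0$ is large enough.

By (6), there is $\varphi\in(0,\pi/2)$ with $\sigma B(1-\cos\varphi)=h_1$. It satisfies
$$(\sigma B\sin\varphi)^2=h_1(B+h-h_1)\le h_1B=r^2T.$$
Lemma A.1 therefore applies. At $y=T$ it gives $\log|F(T)|\le-\theta h_1=-\theta h-c$. Finally,
$$|S_1(a)-S_2(a)|=C_1a^{k-1}e^{-T-(1-\theta)h'}|F(T)|\le CQ(a)e^{-h'}e^{\theta(h'-h)-c}.$$
The right side is at most $Ce^{-c}\max_iS_i(a)$. $\Box$

**Proof of Theorem 4.1a.** Constants may now depend on $\varepsilon$ and $\delta$ as well. Work on the event in Lemma 3.1. The true measure is then compatible, so the measure selected by Algorithm 1 is also supported on $[\lambda_0,\infty]$.

In the variable $s=\lambda_0v^\beta$, the true tail $S_1$ and the fitted tail $S_2$ have the form required in Lemma A.2. They satisfy $S_1(a)=p_u$, $S_2(a)=\hat p$ and $|S_1^{1/2}-S_2^{1/2}|\le2\eta$.

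Write $\ell'=\log(1/p_u)$ and $g=h(u)$. We claim that the algorithm succeeds if
$$\log(1/\eta^2)\ge\Psi(\ell',g)+C\sqrt{1+\ell'}.\tag{8}$$
Fix $c\ge1$ with $C_0e^{-c}\le\varepsilon/2$, and let $r=\sqrt{g+c}+\sqrt c=\sqrt g+O(1)$. Since $Q(a)=e^{g-\ell'}$, (5) gives $\sqrt a=\sqrt{\ell'-g}+O(1)$.

*Case 1: $g<\ell'/2$ and $r^2\le a-1$.* Here
$$2r\sqrt{a-1}+\log a\le\Psi(\ell',g)+O(\sqrt{1+\ell'}).$$
By (8) and Lemma A.2, $|\hat p-p_u|\le(\varepsilon/2)\max(\hat p,p_u)$. This implies success.

*Case 2: $g\ge\ell'/2$ or $r^2>a-1$.* If $g\ge\ell'/2$, then $\Psi(\ell',g)=\ell'$. Otherwise $0<\sqrt{\ell'-g}-\sqrt g\le O(1)$, so
$$\ell'-\Psi(\ell',g)=\big(\sqrt{\ell'-g}-\sqrt g\big)^2=O(1).$$
In either situation, (8) gives $\eta^2\le\varepsilon^2p_u/64$. Success follows from $|\hat p^{1/2}-p_u^{1/2}|\le2\eta$.

This proves the claim. The function $\Psi$ is nondecreasing in both arguments and satisfies $\Psi(\ell,h)\le\ell$. Also $\log(1/\eta^2)=\log n-\log\log(2n/\delta)$. Hence the hypothesis of part a), with a large enough constant, implies (8). $\Box$

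### A.3. Proof of Theorem 4.1b

The next lemma cancels the Laplace transform of an atom by a small signed density placed to its right.

**Lemma A.3 (Hiding an atom).** *Let $x\ge2$, $\bar h\ge K\ge3$, $r=x+\bar h$ and $m=\sqrt{r^2-x^2}$. There is a real function $q$ on $(x,\infty)$ with*
$$|q(y)|\le\pi^{-1}\min(1,e^{y-r})\,(1+y-x)^{-3/2}\tag{9}$$
*such that the signed measure $\nu_0=\frac12e^{K-\bar h}\delta_{x-1}+q(y)\,dy$ satisfies*
$$\Big|\int e^{-yv}\,\nu_0(dy)\Big|\le e^{-m+2K\sqrt x}\qquad\text{for all }v>0.\tag{10}$$

*Proof.* **Step 1: Construct the exponent.** On $\mathbb C\setminus((-\infty,-x]\cup[x,\infty))$, the root $\sqrt{x^2-y^2}$ has positive real part. We may therefore define there the analytic functions
$$\vartheta(y)=\frac2\pi\arctan\frac{m}{\sqrt{x^2-y^2}},\qquad W(y)=-m+\int_0^y\vartheta(z)\,dz.$$
They commute with complex conjugation. Since $\vartheta$ is real on the imaginary axis, $\operatorname{Re}W=-m$ on that axis.

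The function $\vartheta$ extends continuously to each side of the cut $[x,\infty)$, except for a logarithmic singularity at $r$. Thus $W$ extends continuously to each side. On the cut, the argument of the arctangent is imaginary. Its modulus is above $1$ for $x<y<r$ and below $1$ for $y>r$. Hence $\operatorname{Re}\vartheta=1$ on $(x,r)$ and $\operatorname{Re}\vartheta=0$ on $(r,\infty)$.

As $y\to\infty$ in the closed first quadrant, $\vartheta(y)=2im/(\pi y)+O(|y|^{-3})$. Integrating along the circular arc from $i|y|$ to $y$ gives
$$\operatorname{Re}W(y)=-\frac{2m}{\pi}\arg y+O(|y|^{-2}).$$
So $\operatorname{Re}W$ is bounded on the right half-plane and tends to $0$ along the cut. It follows that
$$\operatorname{Re}W(y)=\min(y-r,0)\quad\text{on }[x,\infty).$$
In particular $W(x)=-\bar h$. Since $0<\vartheta<1$ on $(0,x)$, we get $W(x-1)\ge-\bar h-1$.

**Step 2: Raise the value at $x-1$.** Let
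$$W_1(y)=W(y)+K\sqrt x\,\arccos(y/x).$$
The real part of the arccosine lies in $[0,\pi/2]$ when $\operatorname{Re}y\ge0$, and it vanishes on the cut. Since $\arccos(1-1/x)\ge\sqrt{2/x}$ and $K\ge3$,
$$W_1(x-1)\ge-\bar h-1+K\sqrt2\ge K-\bar h.$$

**Step 3: Apply the residue theorem.** Set $c_0=e^{K-\bar h-W_1(x-1)}\le1$ and
$$\Phi(y)=\frac{c_0\,e^{W_1(y)}}{(y-x+1)\,(1+\sqrt{x-y})}.$$
In the right half-plane cut along $[x,\infty)$, the only pole of $\Phi$ is $x-1$, with residue $\frac12e^{K-\bar h}$. Also $\Phi(y)=O(|y|^{-3/2})$ at infinity.

The boundary values $\Phi_+$ and $\Phi_-$ from above and below the cut are conjugate. There $|1+\sqrt{x-y}|=\sqrt{1+y-x}$, so $q=-\pi^{-1}\operatorname{Im}\Phi_+$ satisfies (9). The residue theorem for $\Phi(y)e^{-yv}$ in the cut half-plane gives
$$\int e^{-yv}\,\nu_0(dy)=-\frac1{2\pi}\int_{-\infty}^\infty\Phi(it)\,e^{-itv}\,dt.$$
Finally, $|\Phi(it)|\le e^{-m+2K\sqrt x}(1+t^2)^{-3/4}$ and $\int(1+t^2)^{-3/4}\,dt\le6<2\pi$. This proves (10). $\Box$

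**Proof of Theorem 4.1b.** We may assume that $\ell$ is large, since otherwise the bound is trivial.

**Step 1: Construct two close mixtures.** Define $b$ by $Q(b)=4e^{-\ell}$, so that $b=\ell+O(\log\ell)$. Let $3\le K\le\bar h\le b/2-2$, with $K$ and $\bar h$ to be chosen. Apply Lemma A.3 with $r=b/2$ and $x=b/2-\bar h$. Then $2m=\Psi(b,\bar h)$.

Translate $\nu_0$ by $b/2$, so that its atom lies at
$$a_0=b-\bar h-1\in[b/2,\,b-1].$$
Multiply the translated measure by $\frac14(a_0/\lambda)^k$, and call the result $\nu(d\lambda)$. By (9), its total variation is at most $\frac14(\frac12+\frac2\pi)<\frac12$. With $\nu_+$ and $\nu_-$ its positive and negative parts, define probability measures on $[a_0,\infty)$ by
$$\mu_\pm=\nu_\pm+\big(1-\nu_\pm(\mathbb R)\big)\,\delta_{b-1}.$$

Let $g_\lambda(v)=\lambda^kv^{k-1}e^{-\lambda v}/\Gamma(k)$. Write $g_\pm$ and $g_\nu$ for its integrals in $\lambda$ against $\mu_\pm$ and $\nu$. By (10),
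$$|g_\nu(v)|\le\frac{a_0^k\,v^{k-1}e^{-bv/2}}{4\,\Gamma(k)}\,e^{-m+2K\sqrt b}.$$
We have $g_+-g_-=g_\nu-(\int g_\nu)\,g_{b-1}$ and $g_-\ge g_{b-1}/2$. Therefore
$$\chi^2:=\int\frac{(g_+-g_-)^2}{g_-}\le2\int\frac{g_\nu^2}{g_{b-1}}\le b^k\,e^{-2m+4K\sqrt b}.\tag{11}$$

**Step 2: Separate their tails.** Let $p_\pm=\int Q\,d\mu_\pm$. Both are at least $Q(b)/2$. By (5) and (9), the continuous part of $\nu$ contributes at most $Ca_0^{k-1}e^{-b}\le CQ(b)$ to either of them. The atom contributes only to $p_+$, and its contribution is
$$\tfrac18e^{K-\bar h}Q(a_0)\ge e^KQ(b)/C.$$
Hence $p_+/p_-\ge e^K/C$, with $C$ independent of $K$. Fix $K=K(k,\varepsilon)$ so that
$$(1-\varepsilon)\,p_+/2>2(1+\varepsilon)\,p_-.\tag{12}$$

By (5), $\log(4Q(a_0)/Q(b))\le\bar h+C_2$ for a constant $C_2=C_2(k)\ge2$. Take
$$\bar h=\min(h-C_2,\ b/2-2).$$
If this is smaller than $K$, then $h$ is bounded, $\Psi(\ell,h)=O(\sqrt\ell)$, and there is nothing to prove.

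The function $\Psi(b,\cdot)$ is concave and vanishes at $0$, so it is subadditive. Also $\Psi$ is $1$-Lipschitz in its first argument. Since $\bar h+C_2\ge\min(h,b/2)$, these facts give
$$2m=\Psi(b,\bar h)\ge\Psi(b,h)-2\sqrt{C_2b}\ge\Psi(\ell,h)-C\sqrt\ell.\tag{13}$$

**Step 3: Realize the mixtures as self-similar models.** Let $\Theta$ be uniform on the unit sphere. Since $d\ge2$, the distribution function of its first coordinate gives a continuous map $U$ with $U(\Theta)$ uniform on $[0,1]$.

Given a continuous function $\lambda:[0,1]\to[a_0,\infty)$, let $X=V^{1/\alpha}\Theta$, where $V$ has conditional density $g_{\lambda(U(\Theta))}$. Writing $\lambda_x=\lambda(U(x/\|x\|_2))$, the density of $X$ is proportional to
$$\lambda_x^k\,\|x\|_2^{k\alpha-d}\exp(-\lambda_x\|x\|_2^\alpha).$$
With $L(x)=\|x\|_2^\rho$ and $u=1$, Assumption 2.1 holds with $w$ and $\psi$ continuous and positive. The target probability is $p=\int_0^1Q(\lambda(t))\,dt$. If $p\ge Q(b)/4$, then $p\ge e^{-\ell}$ and the gap is at most $\bar h+C_2\le h$. The model then belongs to $\mathcal M(\ell,h)$.

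Now choose $\lambda$ at random. Divide $[0,1]$ into $J$ equal cells, and draw $\xi_1,\dots,\xi_{J+1}$ independently from $\mu_\pm$. Let $\lambda=\xi_j$ on cell $j$, except on the last fraction $1/J$ of the cell, where it moves linearly to $\xi_{j+1}$. By the law of large numbers, $p\to p_\pm$ in probability as $J\to\infty$. With probability tending to one, $p\in[p_\pm/2,\,2p_\pm]$ and the model lies in $\mathcal M(\ell,h)$.

**Step 4: Reduce estimation to testing.** Fix $n$. Except with probability at most $(n^2+n)/J$, the values $U(\Theta_i)$ lie in distinct cells and avoid the interpolation zones. Given such directions, the corresponding rates are independent draws from $\mu_\pm$.

Hence, as $J\to\infty$, the law of the sample averaged over $\xi$ converges in total variation to a law $P_\pm$. Under $P_\pm$, the $\Theta_i$ are uniform, the $V_i$ have density $g_\pm$, and all of them are independent.

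Suppose that an estimator succeeds with probability at least $1-\delta$ on every model of Step 3 that lies in $\mathcal M(\ell,h)$. Letting $J\to\infty$ gives
$$P_+\big(\hat p\ge(1-\varepsilon)p_+/2\big)\ge1-\delta,\qquad P_-\big(\hat p\le2(1+\varepsilon)p_-\big)\ge1-\delta.$$
The two events are disjoint by (12). Pinsker's inequality and $\mathrm{KL}\le\chi^2$ give
$$1-2\delta\le d_{\mathrm{TV}}(P_+,P_-)\le\sqrt{n\chi^2/2}.$$
By (11) and (13), $\log n\ge\Psi(\ell,h)-C(k,\varepsilon,\delta)\sqrt\ell$. $\Box$

### A.4. Proof of Theorem 5.1

We need one classical consequence of the maximum principle. Suppose that $F$ is analytic on the right half-plane, with $\log|F|\le A$ there and $\log|F|\le A-A'$ on $(0,c]$, where $A'\ge0$. Comparison with $\operatorname{Re}\arcsin(c/z)$ gives
$$\log|F(y)|\le A-\frac{2A'}{\pi}\arcsin\frac cy\le A-\frac{2A'c}{\pi y},\qquad y>c.\tag{14}$$
The arcsine factor is the exponent that appears in Brown and Grabovsky (2024).

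**Lemma A.4.** *If the absolute constant $C_*$ in (4) is large enough, then any two admissible functions with $\sup_v|S_1(v)-S_2(v)|\le5e^{-N}$ satisfy*
$$|S_1(u)-S_2(u)|\le\varepsilon\min_iS_i(u).$$

*Proof.* Let $a_i,H_i,\beta_i,G_i$ be as in Definition 5.1 and (4). Label the functions so that $H:=H_1\ge H_2$, and put $a=a_1$. Then $N\ge C_*H$ and $N^2\ge C_*^2aH$. Regularity and $G_i\le1$ give
$$|\log G_i(t)+t|\le H,\qquad 0<t\le a_i.\tag{15}$$
Let $\kappa=\beta_2/\beta_1$, $\tau(t)=a_2(t/a)^\kappa$ and $D(t)=G_1(t)-G_2(\tau(t))$. Then $D(t)$ is the value of $S_1-S_2$ at $u(t/a)^{1/\beta_1}$, so $|D(t)|\le5e^{-N}$.

Call $t\in(0,a]$ *good* if $|D(t)|\le e^{-H}G_1(t)$. By (15), a good point satisfies $|\tau(t)-t|\le3H$. For large $C_*$, every $t\le\min(a,N/2)$ is good.

Suppose that every $t\le s$ is good, where $N/2\le s<a$. We show that every $t\le\min(2s,a)$ is good. Goodness at $s$ and $s/2$ gives $\tau(s)/s=1+O(H/s)$ and $\kappa=1+O(H/s)$, where $H/s\le2/C_*$ is small. Since $\tau(z)=\tau(s)(z/s)^\kappa$, there is an absolute constant $C_3$, independent of large $C_*$, such that
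$$|\tau(z)-z|\le C_3H\qquad\text{for }\operatorname{Re}z>0,\ |z|\le5s.$$

Let $b=N/8\le s/4$, and consider the half-disc $\mathcal D=\{\operatorname{Re}z>b,\ |z-b|<4s\}$. For large $C_*$, both $z$ and $\tau(z)$ have real part above $H$ on $\mathcal D$. Also $|z|\le5a$ and $|\tau(z)|\le6s\le12\tau(s)\le12a_2$ there. By Definition 5.1(ii), $e^zD(z)$ is analytic on $\mathcal D$, with modulus at most $e^{(C_3+2)H}$. On $(b,2b]$, its modulus is at most $5e^{-3N/4}\le e^{-N/2}$.

The map
$$\phi(z)=\frac{z-b}{1-(z-b)^2/(16s^2)}$$
takes $\mathcal D$ conformally onto the right half-plane, and takes $(b,2b]$ onto $(0,\phi(2b)]$. For $t\in[s,2s]$ we have $b\le\phi(2b)<\phi(t)\le8s/3$. By (14),
$$\log|e^tD(t)|\le(C_3+2)H-\frac{N^2}{80a}\le-2H,$$
once $C_*^2\ge80(C_3+4)$. By Definition 5.1(i), every such $t\le a$ is good.

After finitely many doublings, $t=a$ is good. Thus $|S_1(u)-S_2(u)|\le(\varepsilon/3)S_1(u)$, which implies the claim. $\Box$

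**Proof of Theorem 5.1.** Constants may now depend on the model. Let $a=\lambda_0u^\beta$ be large, and let $h_0=h_0(u)$. We first show that the true tail $S$ is regular. It is continuous, because the tail under $f_0$ is continuous and $f$ is absolutely continuous with respect to $f_0$.

Let $E=\{L\ge\lambda_0^{-1/\beta}\}$. Then $\psi\ge1$ on $E$, almost everywhere with respect to $w\,dx$. Let $c$ be the normalizing constant of $f$. Dilating by $t^{1/\alpha}$ gives
$$G(t):=S\big(u(t/a)^{1/\beta}\big)=c\,t^k\int_Ew\,\exp\Big(-t\psi-\sum_jt^{\gamma_j}\psi_j\Big)dx.\tag{16}$$
For $\operatorname{Re}z>0$ and $|z|\le20a$, Assumption 5.1 gives $|\sum_jz^{\gamma_j}\psi_j|\le A\psi$ wherever $\psi\ge1$, with $A=Ca^\gamma$. If $f=f_0$, we take $A=0$.

The function $M(t)=\int_Ew\,e^{-t(\psi-1)}\,dx$ is nonincreasing and log-convex. The case $f=f_0$ of (16), together with (2) and (5), gives $M(1)\le e$ and $M(a)\ge e^{-h_0}/(Ca)$.

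Formula (16) defines an analytic function on $\{\operatorname{Re}z>A+1,\ |z|<20a\}$, and there
$$|G(z)|\le c\,(20a)^k\,e^{A-\operatorname{Re}z}M(1).$$
For $1\le t\le a$ we have $t+A\le2a-1$. Log-convexity then gives
$$G(t)\ge c\,e^{-t-A}M(2a-1)\ge c\,e^{-t-A}\,\frac{M(a)^2}{M(1)}.$$
For $t<1$, we have $G(t)\ge G(1)$. Hence $S$ is $(a,H)$-regular at $u$ with
$$H=2h_0+A+C\log a.$$
By Lemma 2.1, $H=o(a)$. As in (15), it follows that $\ell=-\log G(a)\sim a$.

The assumed bound on $\log n$ therefore implies (4) for large $u$, so $S$ is admissible. On the event in Lemma 3.1, $\sup_v|S(v)-\hat S_n(v)|\le2\eta$. By density, the estimator finds an admissible $S'$ within $3\eta$ of $\hat S_n$, and hence within $5\eta=5e^{-N}$ of $S$. Lemma A.4 gives $|S'(u)-p_u|\le\varepsilon p_u$. $\Box$
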